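# The Henze–Penrose Limit on Metric and Function Spaces: When the Friedman–Rafsky Estimator Is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Henze–Penrose (HP) divergence bounds the Bayes error of a binary classification problem, and the Friedman–Rafsky (FR) statistic estimates it from a minimal spanning tree. The estimator makes sense for data in any metric space, but the theory behind it is finite-dimensional. We determine when it converges in probability to the HP-divergence, for independent labeled observations. On a complete separable metric space, it does so for all distributions if and only if the space is σ-finite dimensional in the sense of Nagata and Preiss. If the pooled feature distribution is Gaussian on a Hilbert space, it does so for all labelings if and only if the number of covariance eigenvalues per dyadic interval is bounded. It can fail even when both classes are Gaussian. For two equally likely Brownian motions in $L^2[0,1]$ with volatility ratio $\tau>1$, the divergence is 1, but the estimator converges to $0$, $1/2$ or $1$ according as $\tau<2$, $\tau=2$ or $\tau>2$. Counting runs along a traversal of the same tree restores consistency on every separable metric space.

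## I. Introduction

A divergence between two class distributions measures the difficulty of a classification task before any classifier has been designed. Let a feature $X$ have distribution $\mu$, let $S\in\{0,1\}$ be its label, and put $\eta(x)=P(S=1\mid X=x)$. The smallest achievable error probability is the Bayes error
$$
\epsilon^*=\int\min\{\eta,1-\eta\}\,d\mu .
$$
Berisha et al. [4] bounded $\epsilon^*$ from both sides in terms of the Henze–Penrose (HP) divergence. Their bounds can be estimated without estimating a density. One builds the minimal spanning tree (MST) of the pooled sample and counts the edges that join different classes. This count is the Friedman–Rafsky (FR) statistic [2], and Henze and Penrose [3] identified its limit in $\mathbb R^d$.

Yasaei Sekeh, Noshad, Moon and Hero [1] studied the accuracy of this estimator for Hölder densities on the unit cube. Their bounds deteriorate as $d$ grows. Like [3], they rely on a bound for the degrees of a Euclidean MST, and no such bound exists for curves or signals. The estimator needs only distances, however, and tree-based statistics are applied to object data for exactly this reason [5]. This raises a more basic question than the rate: in infinite dimensions, does the estimator converge slowly, or can it converge to the wrong value?

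Our first contribution is a necessary and sufficient condition for consistency on a separable metric space. For a given $\mu$, the FR estimator is consistent for every $\eta$ exactly when the laws of the nearest neighbor are uniformly absolutely continuous with respect to $\mu$. From this we identify the complete separable spaces on which the HP limit holds for all distributions.

Our second and main contribution concerns Gaussian measures on Hilbert space. For Gaussian $\mu$, the condition holds exactly when the covariance has a bounded number of eigenvalues per dyadic interval. Geometric spectra qualify, and power-law spectra do not. We also compute the limit of the estimator for two families of Gaussian class pairs with power-law spectra. For proportional covariances there is a sharp threshold, which for Brownian motion lies at volatility ratio 2. The second family shows that a wrong limit can occur when the classes are mutually absolutely continuous.

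Finally, we observe that a small change to the estimator makes it consistent on every separable metric space.

### A. Related work

Limit theorems for graph-based two-sample statistics in $\mathbb R^d$ appear in [3], [6], [8]. Huang and Sen [7] treat nearest-neighbor statistics on metric spaces under an assumption that bounds the in-degrees. When the dimension grows, a few points, called hubs, become neighbors of many others, and the less dispersed class attracts neighbors from both classes [10], [11]. The resulting loss of power of the FR test is discussed in [5], [9]. In our setting the space and the distributions are fixed, and only the sample size grows.

Nearest-neighbor classification has a parallel theory that begins with [12], [13]. Its consistency on metric spaces is tied to the differentiation of measures and to Nagata dimension; see [14], and [15] with its sequels. Our Theorem 3 is a counterpart for the MST. One direction uses the differentiation theorem of Preiss [16], [17]. The other follows the pattern of his counterexamples, which combine atoms with a measure on a Cantor set.

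The closest results for Gaussian measures concern almost-everywhere differentiation. Preiss [18] constructed a Gaussian measure for which the density theorem fails. Tišer [19] proved differentiation when the eigenvalues satisfy $\lambda_{i+1}\le\lambda_i i^{-\alpha}$ with $\alpha>5/2$. We know of no earlier necessary and sufficient spectral condition for either the HP limit or the Cover–Hart limit.

Our Gaussian proofs use exponential tilting, as in work on randomly centered small balls [20] and on mismatched codebooks [21]. Comparing a conditioned marginal with a tilted one is in the spirit of [22]. Comparing the masses of neighboring balls is related to the local comparability of [23].

### B. Organization

Section II defines the estimator and states the results. Section III gives examples, and Section IV concludes. The proofs are in the Appendices. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

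## II. The Henze–Penrose Divergence on a Metric Space

Let $(\mathcal X,\rho)$ be a separable metric space, $\mu$ a Borel probability measure, and $\eta:\mathcal X\to[0,1]$ a Borel function. Put $q=\int\eta\,d\mu$ and $p=1-q$. When $0<q<1$, the class distributions are $dP_0=(1-\eta)d\mu/p$ and $dP_1=\eta\,d\mu/q$. Their HP-divergence is
$$
D_p=1-\frac1{pq}\int\eta(1-\eta)\,d\mu .
$$
It equals 0 exactly when $P_0=P_1$, and 1 exactly when they are mutually singular.

### A. The Runs Statistic

Let $(X_i,S_i)$, $1\le i\le N$, be independent copies of $(X,S)$, and let $N_0,N_1$ be the class counts. Order the edges of the complete graph by length. Ties are broken by independent uniform variables attached to the edges. This order determines the MST $T$ and all nearest-neighbor relations.

Let $R_N$ be the number of edges of $T$ whose endpoints have different labels. The FR estimator is
$$
\widehat D_N=1-\frac{N R_N}{2N_0N_1}.
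$$
We call it *consistent* for $(\mu,\eta)$ if
$$
\frac{R_N}{N}\longrightarrow 2\int\eta(1-\eta)\,d\mu\quad\text{in probability}. \tag{1}
$$
For $0<q<1$, this is equivalent to $\widehat D_N\to D_p$ in probability.

**Theorem 1** (Henze and Penrose [3]). *The FR estimator is consistent when $P_0$ and $P_1$ have Lebesgue densities on $\mathbb R^d$.*

### B. Consistency on Metric Spaces

Let $Z_n$ be the nearest neighbor of $X\sim\mu$ among $n$ further independent observations, and let $\nu_n$ be the law of $Z_n$.

**Theorem 2.** *For a probability measure $\mu$ on a separable metric space, the following are equivalent.*

(a) *The FR estimator is consistent for every $\eta$.*

(b) *For every $\eta$, the error probability of the nearest-neighbor rule tends to $2\int\eta(1-\eta)\,d\mu$.*

(c) *For every $\eta$, $\mathbb E|\eta(X)-\eta(Z_n)|\to0$.*

(d) *$\sup_n\nu_n(A)\to0$ as $\mu(A)\to0$.*

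*Whether or not these hold, the estimator is consistent for every $\eta$ that is continuous $\mu$-almost everywhere.*

**Definition 1** ([15], [16]). A set $Y\subset\mathcal X$ is *finite dimensional in $\mathcal X$* if, for some integer $M$ and some $s>0$, there are no points $h\in\mathcal X$ and $y_1,\dots,y_M\in Y$ with
$$
\rho(y_i,h)<s\quad\text{and}\quad\rho(y_i,h)<\rho(y_i,y_j)\qquad\text{for all }i\ne j. \tag{2}
$$
The space is *σ-finite dimensional* if it is a countable union of such sets.

**Theorem 3.** *On a complete separable metric space, the FR estimator is consistent for every $(\mu,\eta)$ if and only if the space is σ-finite dimensional.*

### C. Gaussian Measures on Hilbert Space

Now let $\mathcal X$ be a separable Hilbert space with its norm distance. Consider a Gaussian measure whose covariance has infinitely many nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $l\in\mathbb Z$, put
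$$
\Lambda_l=\{i:2^{-l-1}<\lambda_i\le2^{-l}\},\qquad m_l=|\Lambda_l| .
$$

**Theorem 4** (Spectral dichotomy). *Let the pooled distribution $\mu$ be such a Gaussian measure.*

(i) *If $\sup_l m_l<\infty$, the FR estimator is consistent for every $\eta$.*

(ii) *If $\sup_l m_l=\infty$, then for every $\varepsilon>0$ there is a Borel set $A$ with $\mu(A)=1/2$ such that, for $\eta=1_A$,*
$$
P\big(R_N\ge(1-\varepsilon)N\big)\to1
$$
*along a subsequence of sample sizes. If $m_l/\log l\to\infty$, this holds along the full sequence.*

In part (ii) the classes are perfectly separable, so the limit in (1) should be zero. Instead, nearly every edge of the tree joins different classes.

The FR test fails in this case too. Under random permutation of the labels, the count has mean $2N_0N_1/N\le N/2$. For $\varepsilon\le1/4$, Markov's inequality shows that the lower-tail permutation p-value is at least $1/3$ on the event in (ii).

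The set $A$ is constructed for the purpose. In the next theorem, both classes are simply Gaussian.

**Theorem 5** (Two Gaussian classes). *Let $0<p<1$. Let $P_0,P_1$ be centered Gaussian measures with common eigenvectors and with eigenvalues $\lambda_i$ and $v_i\lambda_i$, where $\lambda_i\sim c\,i^{-\gamma}$ and $\gamma>1$. Let $v_\gamma$ be the unique root greater than 1 of*
$$
\gamma+v=(\gamma+1)v^{1/\gamma}. \tag{3}
$$
*The following limits hold in probability.*

(i) *If $v_i\equiv v>1$, then $D_p=1$, and*
$$
\widehat D_N\to\begin{cases}1-\dfrac1{2p},&1<v<v_\gamma,\\[6pt] 1,&v>v_\gamma.\end{cases}
$$

(ii) *If $P_0$ is Wiener measure on $L^2[0,1]$, then $\gamma=2$ and $v_2=4$. At the threshold $v_i\equiv4$, we have $\widehat D_N\to1-1/(4p)$.*

(iii) *If $v_i=1+i^{-b}$ with $1/2<b<1$, then $P_0$ and $P_1$ are equivalent and $0<D_p<1$. The limit of $\widehat D_N$ is again $1-1/(2p)$.*

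### D. Proof Sketch of Theorem 4

In any metric space, all but $N/k$ edges of the MST belong to the $k$-nearest-neighbor graph. This fact replaces the degree bound and reduces the problem to condition (d) of Theorem 2.

Let $\xi_i$ and $\zeta_i$ be the standardized coordinates of a point and of its nearest neighbor. For a suitable $\theta=\theta_n$, the neighbor behaves much as if its coordinates were independent with
$$
\zeta_i\sim\mathcal N(a_i\xi_i,\,1-a_i),\qquad a_i=\frac{\theta\lambda_i}{1+\theta\lambda_i}.
$$
The unconditional variance of $\zeta_i$ is then $1-a_i(1-a_i)$. It is noticeably below 1 only when $\lambda_i$ is of order $1/\theta$.

If there are many such eigenvalues, nearest neighbors concentrate on a set of small $\mu$-measure. If their number is bounded, balls of equal radius around a point and around its neighbor have comparable masses, and (d) follows. Lemma 4 makes both statements rigorous by means of log-concavity.

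### E. A Universally Consistent Modification

Root $T$ at the first observation and list its vertices in depth-first preorder, visiting children in the order of their indices. Let $\widetilde R_N$ be the number of label changes in this list.

**Theorem 6.** *On every separable metric space and for every $(\mu,\eta)$, the limit (1) holds with $\widetilde R_N$ in place of $R_N$.*

Tree traversals were used in [2] to define Smirnov-type tests, and runs along a short Hamiltonian path were used in [9]. The argument for Theorem 6 resembles the Euclidean one in [8].

## III. Examples

The following values are consequences of the theorems, not simulations.

For $\lambda_i=2^{-i}$ we have $m_l\le1$, so the FR estimator is consistent for every labeling. The two-parameter spectrum $\lambda_{ij}=2^{-i-j}$, $i,j\ge0$, has $m_l=l+1$. Theorem 4(ii) therefore applies along the full sequence, although these eigenvalues decay faster than any power. It also applies along the full sequence when $\lambda_i\sim c\,i^{-\gamma}$, since then $m_l\asymp2^{l/\gamma}$.

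Table 1 lists limits for equally likely classes. Here $W$ is Brownian motion in $L^2[0,1]$.

| Classes | $D_{1/2}$ | Limit using $R_N$ | Limit using $\widetilde R_N$ |
|---|---|---|---|
| $W$ and $\tau W$, $1<\tau<2$ | 1 | 0 | 1 |
| $W$ and $2W$ | 1 | 1/2 | 1 |
| $W$ and $\tau W$, $\tau>2$ | 1 | 1 | 1 |
| Theorem 5(iii) | in $(0,1)$ | 0 | $D_{1/2}$ |

*Table 1. The true divergence and the limits of the two estimators.*

In the first row, the FR estimator reports that the classes coincide, although the Bayes error is zero.

## IV. Conclusion

We characterized the complete separable metric spaces, and the Gaussian measures on Hilbert space, for which the FR estimator is always consistent. On function spaces the estimator can converge to a wrong value, so that more data do not help. The traversal statistic avoids this with linear extra computation. Our results concern convergence in probability under independent sampling of labeled observations. We have not obtained rates, nor treated Gaussian measures under non-Hilbert norms.

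## Appendix A. Proof of Theorems 2 and 6

For $k<N$, let $G_k$ be the undirected graph that joins each observation to its $k$ nearest neighbors.

**Lemma 1.** *$G_1\subset T$, and at most $N/k$ edges of $T$ lie outside $G_k$.*

*Proof.* Run Kruskal's algorithm. The first edge at each vertex is accepted, so $G_1\subset T$.

Call a component large if it has more than $k$ vertices. An edge outside $G_k$ is preceded by at least $k$ edges at each endpoint. If it is accepted, it merges two large components and lowers their number by one. That number rises only when two small components merge into a large one. Each such merger uses more than $k$ vertices that were never before in a large component, so it occurs at most $N/k$ times. ∎

**Lemma 2.** *Let $f:\mathcal X^2\to[0,1]$ be symmetric and measurable, with $\mathbb Ef(X,Z_n)\to0$. Then $\mathbb E\sum_{\{i,j\}\in T}f(X_i,X_j)=o(N)$.*

*Proof.* Let $Z_n^{(j)}$ be the $j$th nearest neighbor. Delete each of the $n$ observations independently with probability $1/2$. Given the data, the $j$th neighbor becomes the nearest survivor with probability $2^{-j}$. Hence
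$$
\mathbb Ef(X,Z_n^{(j)})\le2^j\,\mathbb Ef(X,Z_B)\to0,
$$
where $B\sim\mathrm{Bin}(n,1/2)$ is independent and the term $B=0$ is omitted. By Lemma 1, the expected sum is at most $N/k+N\sum_{j\le k}\mathbb Ef(X,Z_{N-1}^{(j)})$. Let $N\to\infty$, and then $k\to\infty$. ∎

By separability, $X$ lies in the support of $\mu$ almost surely. Thus $\rho(X,Z_n^{(j)})\to0$ for each fixed $j$, and Lemma 2 applies to $f=\min(\rho,1)$.

Let $\mathcal F$ be generated by the features and the tie-breakers, and write $\eta_i=\eta(X_i)$. Suppose $R'$ counts the edges with different labels in an $\mathcal F$-measurable spanning tree $T'$. Then
$$
\Big|\mathbb E[R'\mid\mathcal F]-2\sum_i\eta_i(1-\eta_i)\Big|\le1+\sum_{\{i,j\}\in T'}|\eta_i-\eta_j|. \tag{4}
$$
To see this, root the tree. The edge from $i$ to its parent $j$ contributes $2\eta_i(1-\eta_i)+(1-2\eta_i)(\eta_j-\eta_i)$.

**Lemma 3.** *If $\mathbb E|\eta(X)-\eta(Z_n)|\to0$, then (1) holds.*

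*Proof.* By (4), Lemma 2 and the law of large numbers, $\mathbb E[R_N\mid\mathcal F]/N$ has the required limit. By Lemma 1, it remains to show that for fixed $k$ the count over $T\cap G_k$ has expected conditional variance $o(N^2)$.

Disjoint edges contribute independently given $\mathcal F$. The conditional variance is therefore at most the sum of the squared degrees in $G_k$. Let $V_i$ be the set of indices of the $k$ nearest neighbors of observation $i$. The sum of squared degrees has expectation at most
$$
2k^2N+2\sum_{i,j}\mathbb E|V_i\cap V_j|\le4k^2N+2kN^2P(V_1\cap V_2\ne\emptyset).
$$

The last probability tends to zero. On $\{X_1\ne X_2\}$, this holds because the neighbor distances tend to zero. On $\{X_1=X_2\}$, the common value is almost surely an atom, so the number of its copies tends to infinity. With probability tending to one, the two sets are then independent uniform $k$-subsets of the other copies. ∎

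*Proof of Theorem 2.* The last assertion follows from Lemma 3 and dominated convergence. Lemma 3 also gives (c)⇒(a). The nearest-neighbor error probability is
$$
2\int\eta(1-\eta)\,d\mu+\mathbb E\big[(1-2\eta(X))(\eta(Z_n)-\eta(X))\big],
$$
so (c)⇒(b).

Assume (d). Approximate $\eta$ in $L^1(\mu)$ by a continuous $\eta':\mathcal X\to[0,1]$. By (d), $\int|\eta-\eta'|\,d\nu_n$ can be made small uniformly in $n$. Since $\mathbb E|\eta'(X)-\eta'(Z_n)|\to0$, we obtain (c).

Assume (a) or (b), and take $\eta=1_A$. Since $G_1\subset T$,
$$
|\nu_n(A)-\mu(A)|\le P\big(1_A(X)\ne1_A(Z_n)\big)\le\frac{2\,\mathbb ER_{n+1}}{n+1}.
$$
Either assumption gives $\nu_n(A)\to\mu(A)$ for every Borel set $A$. Also $\nu_n\le n\mu$. By the Vitali–Hahn–Saks theorem, a setwise convergent sequence of finite measures that are absolutely continuous with respect to $\mu$ is uniformly so. This is (d). ∎

*Proof of Theorem 6.* Let $T'$ be the path through the preorder list. The paths in $T$ between consecutive entries use each edge at most twice in total. Since $\min(\rho,1)$ is a metric, Lemma 2 gives
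$$
\mathbb E\sum_{T'}\min(\rho,1)\le2\,\mathbb E\sum_{T}\min(\rho,1)=o(N).
$$
The degrees in $T'$ are at most two. For every bounded Lipschitz function $\eta'$, it follows that
$$
\mathbb E\sum_{\{i,j\}\in T'}|\eta_i-\eta_j|\le2N\|\eta-\eta'\|_{L^1(\mu)}+o(N).
$$
Such functions are dense in $L^1(\mu)$. The theorem follows from (4) and the bound $\mathrm{Var}(\widetilde R_N\mid\mathcal F)\le3N$. ∎

## Appendix B. Proof of Theorem 3

*Sufficiency.* We use the theorem of Preiss [16], proved in full in [17]. On a complete separable σ-finite dimensional space, for every Borel probability measure $\mu$ and Borel set $A$,
$$
\frac{\mu(A\cap\bar B(x,r))}{\mu(\bar B(x,r))}\to1_A(x)\quad\text{as }r\downarrow0,\quad\text{for }\mu\text{-almost every }x .
$$
Fix such an $x$ and $\varepsilon>0$, and put $E=\{z:1_A(z)\ne1_A(x)\}$. There is $r_0>0$ such that $\mu(E\cap B)\le\varepsilon\mu(B)$ for all closed balls $B$ about $x$ of radius at most $r_0$. Taking increasing unions gives the same inequality for open balls.

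Given $X=x$, the density of $Z_n$ with respect to $\mu$ is a nonincreasing function of the distance from $x$. Its restriction to $\bar B(x,r_0)$ is therefore an integral of indicators of such balls. Hence
$$
P\big(Z_n\in E,\ \rho(x,Z_n)\le r_0\mid X=x\big)\le\varepsilon .
$$
This proves condition (c) of Theorem 2 for indicators. Uniform approximation by simple functions proves it for every $\eta$.

*Necessity.* Suppose the space is not σ-finite dimensional. Let $O$ be the union of all open sets that are countable unions of finite dimensional sets. By the Lindelöf property, $O$ is itself such a countable union, so $Y=\mathcal X\setminus O$ is nonempty. For $y\in Y$ and $r>0$, the set $Y\cap B(y,r)$ is not finite dimensional, since otherwise $y\in O$.

We construct nested closed balls with centers in $Y$. Level $l$ consists of $b_l$ disjoint balls, with $b_0=1$. Put
$$
n_l=4^{l+1}b_l,\qquad M_l=n_l^2,\qquad b_{l+1}=b_lM_l .
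$$
Let $\bar B(y,r)$ be a ball of level $l$. Choose $y_1,\dots,y_{M_l}\in Y\cap B(y,r/10)$ and a point $h$, the hub of the ball, satisfying (2) with $s=r/10$.

The children of the ball are disjoint closed balls about the $y_i$, of radii at most $r/10$. Because (2) is strict, we can make them so small that every point of a child is closer to $h$ than to any point of another child. Such a point is also closer to $h$ than to any point outside $\bar B(y,r)$.

By completeness, a uniformly chosen branch of nested balls converges to a point. Let $P_1$ be its law, which has no atoms. Let $P_0$ put mass $2^{-l-1}/b_l$ at each hub of level $l$. Take $p=q=1/2$. The classes are mutually singular, so the limit in (1) is zero.

Consider $X\sim P_1$ and $n_l$ further observations from $\mu$. The hub of the level-$l$ ball containing $X$ is absent from the sample with probability at most $\exp(-2^{-l-2}n_l/b_l)\to0$.

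At most $2b_l$ balls of level $l+1$ contain a hub of level $l$ or less. Each of the others has $\mu$-mass at most $1/b_{l+1}$. So the level-$(l+1)$ ball containing $X$ contains another observation with probability at most $(2b_l+n_l)/b_{l+1}\to0$.

Outside these two events, the hub is closer to $X$ than every other class-1 observation, and the nearest neighbor of $X$ has label 0. Since $G_1\subset T$, we obtain $\mathbb ER_N/N\ge1/2-o(1)$ along $N=n_l+1$. ∎

## Appendix C. Proof of Theorem 4

We may assume that $\mu$ is centered and that its eigenvectors with positive eigenvalues form a basis. For points $x,z$, write $\xi_i=x_i/\sqrt{\lambda_i}$ and $\zeta_i=z_i/\sqrt{\lambda_i}$. For $I\subset\mathbb N$ and $\theta>0$, define
$$
d_I(z)=\sum_{i\in I}(z_i-x_i)^2,\qquad F_{x,I}(s)=\mu(d_I\le s),\qquad a_i=a_i(\theta)=\frac{\theta\lambda_i}{1+\theta\lambda_i},
$$
$$
\Psi_I(\theta)=-\log\int e^{-\theta d_I/2}\,d\mu=\frac12\sum_{i\in I}\big[\log(1+\theta\lambda_i)+a_i\xi_i^2\big].
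$$
We omit $I$ when $I=\mathbb N$. Note that the argument of $F_x$ is a squared radius.

The tilted measure is $d\mu_{x,\theta}=e^{\Psi-\theta\|z-x\|^2/2}\,d\mu$. Under it, the $\zeta_i$ are independent $\mathcal N(a_i\xi_i,1-a_i)$ variables. Thus $\theta d_I$ has the law of $\sum_{i\in I}a_i(g_i-\sqrt{1-a_i}\,\xi_i)^2$, with independent standard normal $g_i$.

Adding an independent exponential variable of mean 2 to $\theta d_I$ gives a variable with variance
$$
\sigma_I^2=4+\sum_{i\in I}a_i^2\big(2+4(1-a_i)\xi_i^2\big)\le4+8\Psi_I . \tag{5}
$$
By direct convolution, its density is
$$
h_I(s)=\tfrac12e^{\Psi_I-s/2}F_{x,I}(s/\theta),\qquad s>0. \tag{6}
$$

We use three standard facts.

- Gaussian measures are log-concave [24]. Since $d_I$ is convex, $\log F_{x,I}$ is concave on $(0,\infty)$.
- A log-concave density with standard deviation $\sigma$ has supremum between $1/(\sqrt{12}\,\sigma)$ and $1/\sigma$ [25].
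- Every mode of a unimodal distribution lies within $\sqrt3\,\sigma$ of its mean [26].

Let $\theta(x,r)$ be twice the right derivative of $\log F_x$ at $r$. It is positive, because $\log F_x$ is concave, negative, and tends to 0 at infinity. It tends to infinity as $r\downarrow0$, because $F_x(0+)=0$.

**Lemma 4.** *Fix any $x$ and $r>0$, and evaluate all quantities at $\theta=\theta(x,r)$.*

(a) *We have $|\theta r-2-2\theta\Psi'(\theta)|\le\sqrt3\,\sigma$ and*
$$
\frac1{\sqrt3\,\sigma}\le F_x(r)\,e^{\Psi-\theta r/2}\le\frac2\sigma .
$$

(b) *For all $I$ and $s$,*
$$
F_{x,I}(s)\le\frac{4\sigma}{\sigma_I}\,F_x(r)\,e^{\theta(s-r)/2+\Psi_{I^c}} .
$$

(c) *Condition $\mu$ on $\|z-x\|^2\le r$. For every $J\subset\mathbb N$, the resulting law of $(\zeta_i)_{i\in J}$ is at most $4\sigma/\sigma_{J^c}$ times its law under $\mu_{x,\theta}$.*

(d) *If $\widetilde F_x$ and $\widetilde\Psi$ are defined in the same way from another Gaussian measure, then*
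$$
\widetilde F_x(r)/F_x(r)\le\sqrt{12+24\Psi}\;e^{\Psi-\widetilde\Psi}.
$$

*Proof.* Each density (6) is log-concave. By the choice of $\theta$, the density $h_{\mathbb N}$ has a mode at $\theta r$. Its mean is $2+2\theta\Psi'(\theta)$. The facts above give (a).

Combining $h_I(\theta s)\le1/\sigma_I$ with the lower bound in (a) gives (b).

The marginal in (c) has density $F_{x,J^c}(r-d_J)/F_x(r)$ with respect to the marginal of $\mu$. The tilted marginal has density $e^{\Psi_J-\theta d_J/2}$. So (c) follows from (b).

Finally, Markov's inequality gives $\widetilde F_x(r)\le e^{\theta r/2-\widetilde\Psi}$. Together with (a) and (5), this proves (d). ∎

We next locate $\theta(x,r)$ when the ball has mass of order $1/n$. Put
$$
V(\theta)=\sum_ia_i^2,\qquad\Phi(\theta)=\frac12\sum_i\big[\log(1+\theta\lambda_i)-a_i+a_i^2\big].
$$
The function $V$ increases to infinity, and $V(\theta/t)\ge V(\theta)/t^2$ for $t\ge1$. Moreover,
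$$
\theta\Phi'(\theta)=\frac12\sum_ia_i^2(3-2a_i)\ge\frac{V(\theta)}2. \tag{7}
$$
For $n\ge2$, define $\theta_n$ by $\Phi(\theta_n)=\log n$.

We will use the following consequence of the strong law and summation by parts. For $\mu$-almost every $x$ and every $\varepsilon>0$,
$$
\Big|\sum_iw_i(\xi_i^2-1)\Big|\le\varepsilon\sum_iw_i+C(\varepsilon,x), \tag{8}
$$
simultaneously for all summable nonincreasing weights $w_i\in[0,1]$.

**Lemma 5.** *For $\mu$-almost every $x$ and every $L>1$, we have $\theta(x,r)/\theta_n\to1$ uniformly over $r$ with $1/L\le nF_x(r)\le L$.*

*Proof.* For these radii, $\theta=\theta(x,r)\to\infty$ uniformly. Since $2\theta\Psi'=\sum_i[a_i+a_i(1-a_i)\xi_i^2]$, Lemma 4(a) gives
$$
-\log F_x(r)=\Phi(\theta)+\frac12\sum_ia_i^2(\xi_i^2-1)+O(\sigma).
$$
By (8), the sum is $o(V(\theta))$ and $\sigma^2=O(V(\theta))$. Hence $|\Phi(\theta)-\Phi(\theta_n)|=o(V(\theta))$.

If $\theta_n/\theta\notin[1/t,t]$ for a fixed $t>1$, then (7) makes this difference at least $V(\theta)\log t/(2t^2)$. That is impossible for large $n$. ∎

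Let $r_n$ be the squared distance from $X$ to its *second* nearest neighbor among the $n$ observations. Given $(X,r_n)$, the law of $Z_n$ is $\mu$ conditioned on $\|z-X\|^2\le r_n$. Also, $U_n=F_X(r_n)$ has the $\mathrm{Beta}(2,n-1)$ law and is independent of $X$. Since $\log(nU_n)$ is tight, Lemma 5 yields
$$
\Theta_n/\theta_n\to1\ \text{ in probability},\qquad\Theta_n:=\theta(X,r_n). \tag{9}
$$
Below, $\xi$ and $\zeta$ refer to $X$ and $Z_n$, and Lemma 4 is applied at $\Theta_n$.

### Proof of part (i)

Let $I=\{i:\theta_n\lambda_i\ge1\}$. Because $\sup_lm_l<\infty$, summing geometric series gives
$$
\sum_{i\in I}(\theta_n\lambda_i)^{-1/2}+\sum_{i\notin I}\theta_n\lambda_i\le C \tag{10}
$$
uniformly in $n$. We claim that $F_{Z_n}(r_n)/U_n$ is tight.

Let $g$ be standard normal with density $\phi$. The function
$$
t\mapsto P(|g-t|\le s)=e^{-t^2/2}\int_{-s}^s\cosh(tu)\phi(u)\,du
$$
decreases in $|t|$, while the integral increases in $|t|$. It follows that, for all real $t,t'$,
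$$
P(|g-t'|\le s)\le e^{|t||t'-t|}P(|g-t|\le s).
$$
Drop the coordinates outside $I$, apply this inequality to each coordinate in $I$, and then use Lemma 4(b). With $Q=\sum_{i\in I}|\xi_i||\zeta_i-\xi_i|$, we get
$$
F_{Z_n}(r_n)\le F_{Z_n,I}(r_n)\le e^QF_{X,I}(r_n)\le\frac{4\sigma}{\sigma_I}\,e^{Q+\Psi_{I^c}}\,U_n . \tag{11}
$$

By (9), we may work on the event $\theta_n/2\le\Theta_n\le2\theta_n$. On it,
$$
\Psi_{I^c}\le\sum_{i\notin I}\theta_n\lambda_i(1+\xi_i^2),\qquad\frac{\sigma^2}{\sigma_I^2}\le1+2\Psi_{I^c}.
$$
Both are tight by (10).

To bound $Q$, use Lemma 4(c) with $J=\{i\}$. Then $\sigma^2/\sigma_{J^c}^2\le2(1+|\xi_i|)^2$. The tilted mean of $|\zeta_i-\xi_i|$ is at most $\sqrt{1-a_i}\,(1+|\xi_i|)$, and $1-a_i\le2/(\theta_n\lambda_i)$. Therefore
$$
\mathbb E[Q\mid X,r_n]\le8\sum_{i\in I}(\theta_n\lambda_i)^{-1/2}(1+|\xi_i|)^3 .
$$
The right side has bounded expectation by (10). So $Q$ is tight, and (11) proves the claim.

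For each $z$, the variable $F_z(\|X-z\|^2)$ is uniform on $[0,1]$. Using the independence of $X$ and $U_n$, and Fubini's theorem, we obtain for every Borel set $A$
$$
\begin{aligned}
P\big(Z_n\in A,\ F_{Z_n}(r_n)\le Lu\mid U_n=u\big)
&\le\frac1u\int_A\mu\{x:F_z(\|x-z\|^2)\le Lu\}\,d\mu(z)\\
&\le L\mu(A).
\end{aligned}
$$
Hence $\nu_n(A)\le L\mu(A)+P(F_{Z_n}(r_n)>LU_n)$. Tightness now gives condition (d) of Theorem 2. ∎

### Proof of part (ii)

Define $l(n)$ by $2^{l(n)}\le\theta_n<2^{l(n)+1}$. By (7), $\Phi(2^{l+1})-\Phi(2^l)\to\infty$, so every large $l$ equals $l(n)$ for some $n$. Put
$$
H_l=\Big\{z:\sum_{i\in\Lambda_l}\zeta_i^2\le0.9\,m_l\Big\}.
$$
Chernoff's bound gives $\mu(H_l)\le e^{-m_l/400}$.

**Lemma 6.** *Along any sequence of $n$ with $m_{l(n)}\to\infty$, we have $\nu_n(H_{l(n)})\to1$.*

*Proof.* Write $l=l(n)$. For $i\in\Lambda_l$ we have $1/3<a_i(\theta_n)<2/3$. By (9), $\sup_i|a_i(\Theta_n)-a_i(\theta_n)|\to0$ in probability.

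Split $\Lambda_l$ into sets $J,J'$ whose sizes differ by at most one. With probability tending to one,
$$
\sigma^2-\sigma_{J^c}^2\le\sum_{i\in J}(2+4\xi_i^2)\le4m_l,\qquad\sigma_{J^c}^2\ge2\sum_{i\in J'}a_i^2\ge\frac{m_l}{10}.
$$
The factor in Lemma 4(c) is then bounded.

Under the tilted measure, $\sum_{i\in J}\zeta_i^2$ has variance $O_P(m_l)$ and mean
$$
\sum_{i\in J}(a_i^2\xi_i^2+1-a_i)=\sum_{i\in J}\big[1-a_i(\theta_n)(1-a_i(\theta_n))\big]+o_P(m_l)\le\tfrac79|J|+o_P(m_l).
$$
Chebyshev's inequality and Lemma 4(c) show that $Z_n$ satisfies $\sum_{i\in J}\zeta_i^2\le0.9|J|$ with probability tending to one. The same holds for $J'$. ∎

Choose an infinite set $\mathcal L$ of positive integers with $\sum_{l\in\mathcal L}e^{-m_l/400}<\varepsilon$. If $m_l/\log l\to\infty$, we can take all sufficiently large $l$. Let
$$
H=\bigcup_{l\in\mathcal L}H_l,\qquad A=\{z:z_1>0\}\,\triangle\,H .
$$
Then $\mu(H)<\varepsilon$. Since $H=-H$, we have $\mu(A)=1/2$.

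Let $N\to\infty$ with $l(N-1)\in\mathcal L$. By Lemma 6, all but $o_P(N)$ observations have their nearest neighbor in $H$. Since neighbor distances tend to zero, all but $o_P(N)$ also share the sign of their first coordinate with that neighbor.

Each such observation outside $H$ has a different label from its neighbor. These edges are distinct and belong to $T$. Therefore $R_N\ge(1-\mu(H))N-o_P(N)$. ∎

## Appendix D. Proof of Theorem 5

The singularity in (i) and the equivalence in (iii) follow from Kakutani's theorem on product measures. In (iii), the relevant condition is $\sum_i(v_i-1)^2<\infty$.

Superscripts $0$ and $1$ indicate which class distribution is used in the definitions of Appendix C.

**Reduction to nearest neighbors.** Both spectra have $m_l\to\infty$, so Lemma 6 applies within each class. In either class subsample, $o_P(N)$ points lie in the relevant set $H_l$, and $o_P(N)$ points have their within-class nearest neighbor outside it. Every mutual nearest-neighbor pair within a class contains a point of one of these two kinds. So there are $o_P(N)$ such pairs.

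We show below that, in every case, only $o_P(N)$ class-0 points have a class-1 nearest neighbor. Hence there are $o_P(N)$ mutual pairs in all, and $G_1\subset T$ has $N-o_P(N)$ edges. It follows that
$$
R_N=\#\{i:\ S_i=1\text{ and the nearest neighbor of }X_i\text{ has label }0\}+o_P(N). \tag{12}
$$

Suppose that $F_x^{1-j}(r)/F_x^j(r)\to0$ as $r\downarrow0$. Then the nearest neighbor of $x$ has label $j$ with probability tending to one. Indeed, the ball with $F_x^j(r)=L/n$ contains a class-$j$ observation with probability at least $1-e^{-L\min(p,q)}$. It contains an observation of the other class with probability $o(1)$. Now let $L\to\infty$.

By Lemma 4(d), a sufficient condition for this conclusion is
$$
\Psi^{1-j}(\theta)-\Psi^j(\theta)-\tfrac12\log\big(1+\Psi^j(\theta)\big)\to\infty\qquad(\theta\to\infty). \tag{13}
$$

**Part (i).** Write $x_i=\sqrt{u\lambda_i}\,g_i$, where $u\in\{1,v\}$ is the variance factor of the class of $x$ and the $g_i$ are independent standard normal. For the class with variance factor $w\in\{1,v\}$,
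$$
\Psi(\theta)=\frac12\sum_i\Big[\log(1+\theta w\lambda_i)+\frac uw\,a_i(\theta w)\,g_i^2\Big],
$$
where $a_i$ is formed from $\lambda_i$.

A Riemann sum gives $\sum_ia_i(\theta)\sim\kappa\theta^{1/\gamma}$ for some $\kappa>0$. Integrating against $d\theta/\theta$ gives $\sum_i\log(1+\theta\lambda_i)\sim\gamma\kappa\theta^{1/\gamma}$. By (8), almost surely,
$$
\Psi(\theta)\sim\frac\kappa2\,\theta^{1/\gamma}\,w^{1/\gamma}\Big(\gamma+\frac uw\Big). \tag{14}
$$
By (13), the class with the smaller value of $w^{1/\gamma}(\gamma+u/w)$ supplies the nearest neighbor.

For $u=1$, the arithmetic–geometric mean inequality gives
$$
\gamma v^{1/\gamma}+v^{1/\gamma-1}\ge(\gamma+1)v^{1/(\gamma(\gamma+1))}>\gamma+1 .
$$
So class-0 points have class-0 neighbors, with probability tending to one, for every $v>1$.

For $u=v$, we compare $\gamma+v$ with $(\gamma+1)v^{1/\gamma}$. Their difference is strictly convex in $v$, vanishes at 1 with derivative $-1/\gamma$, and tends to infinity. So (3) has exactly one root $v_\gamma>1$. Below it, class-1 points have class-0 neighbors, and (12) gives $R_N/N\to q$. Above it they have class-1 neighbors, and $R_N/N\to0$. These are the stated limits.

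**Part (ii).** For Wiener measure, $\lambda_i=\pi^{-2}(i-\frac12)^{-2}$. Hence
$$
\sum_i\log(1+\theta\lambda_i)=\log\cosh\sqrt\theta,\qquad\sum_ia_i(\theta)=\tfrac12\sqrt\theta\tanh\sqrt\theta .
$$
Equation (3) becomes $(\sqrt v-1)(\sqrt v-2)=0$, so $v_2=4$. Class-0 points were treated in part (i).

For a class-1 point, put $\Gamma=\Psi^0-\Psi^1$. The two identities give
$$
2\Gamma(\theta)=\sum_ic_i(\theta)(g_i^2-1)+o(1),\qquad c_i=4a_i(\theta)-a_i(4\theta)=3a_i(\theta)a_i(4\theta),
$$
where the $o(1)$ term is deterministic. We have $0\le c_i\le3$, $|\theta c_i'|\le2c_i$, and $\sum_ic_i^2\sim C\sqrt\theta$.

Define $\theta_n$ from $P_1$. By Lindeberg's theorem, $\Gamma(\theta_n)/\theta_n^{1/4}$ converges in law to a nondegenerate centered normal variable. Integrating the derivative of the random series and using the Cauchy–Schwarz inequality gives, for $0<\varepsilon<1/2$,
$$
\mathbb E\sup_{|\theta/\theta_n-1|\le\varepsilon}|\Gamma(\theta)-\Gamma(\theta_n)|\le C\varepsilon\,\theta_n^{1/4}+o(1). \tag{15}
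$$

By (14), both concave functions $\Psi^j$ are asymptotic to $\frac32\sqrt\theta$. Their derivatives are monotone, so $2\theta(\Psi^j)'\sim\frac32\sqrt\theta$. Lemma 4(a) and (5) then give $\theta^j(x,r)\sim9/(4r^2)$ as $r\downarrow0$, for both $j$.

Take $r$ with $nF_x^1(r)=L$ or $1/L$. By Lemma 5, both $\theta^0(x,r)$ and $\theta^1(x,r)$ are asymptotic to $\theta_n$. By (15), the values of $\Gamma$ at these points equal $\Gamma(\theta_n)+o_P(\theta_n^{1/4})$. Lemma 4(d) now gives two cases.

- On $\{\Gamma(\theta_n)>0\}$, use $nF^1_x(r)=L$. Then $nF^0_x(r)\to0$ in probability.
- On $\{\Gamma(\theta_n)<0\}$, use $nF^1_x(r)=1/L$. Then $nF^0_x(r)\to\infty$ in probability.

Let $L\to\infty$. Except on an event of probability $o(1)$, the nearest neighbor has label 0 exactly when $\Gamma(\theta_n)<0$. That event depends only on the point itself, and its probability tends to $1/2$. The law of large numbers and (12) give $R_N/N\to q/2$.

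**Part (iii).** Put $\delta_i=i^{-b}$, and form $\xi_i$ and $a_i$ from $P_0$. Using $\log(1+t)\ge t/(1+t)$,
$$
\begin{aligned}
2(\Psi^1-\Psi^0)&=\sum_i\Big[\log(1+a_i\delta_i)-\frac{a_i^2\delta_i\xi_i^2}{1+a_i\delta_i}\Big]\\
&\ge\sum_i\frac{a_i(1-a_i)\delta_i}{1+a_i\delta_i}-\sum_iw_i(\xi_i^2-1),\qquad w_i=\frac{a_i^2\delta_i}{1+a_i\delta_i}.
\end{aligned}
$$
For large $\theta$, the indices with $1/2\le\theta\lambda_i\le2$ contribute at least $c\,\theta^{(1-b)/\gamma}$ to the first sum.

Choose $\beta\in(1/2,b)$. For $P_0$-almost every $x$, we have $|\sum_{i\le j}(\xi_i^2-1)|\le C(x)j^\beta$ for all $j$. The weights $w_i$ are nonincreasing and at most $i^{-b}$. Summation by parts therefore bounds the second sum by $C(x)\sum_ii^{\beta-1-b}<\infty$, uniformly in $\theta$.

Since $\Psi^0=O(\theta^{1/\gamma})$, condition (13) holds with $j=0$ for $P_0$-almost every $x$. By equivalence, it also holds for $P_1$-almost every $x$. Points of both classes thus have class-0 neighbors with probability tending to one, and (12) gives $R_N/N\to q$. ∎
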